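# Finite Convex Liftings of Trajectory Tails Require Flatness near Regular Controllable Orbits of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-lifted Learning Model Predictive Control (LMPC) builds convex safe sets for difference flat systems by mixing stored sequences of flat outputs. We ask whether other features could do the same for a system that is not flat. We allow any continuous encoder of the tail of a trajectory and any continuous decoder, and require that convex combinations with fixed weights decode to trajectories. The system is real analytic, and we work near an equilibrium or periodic orbit with controllable linearization at which generic rank conditions hold. We prove that such a lifting, with finite dimension or with finite look-ahead, exists if and only if the system is forward flat.

The obstruction is robust. If the system is not flat, a local lifting with look-ahead $R$ on a small neighbourhood of radius $r$ has error at least $r^{C(R+1)}$. This bound is uniform over all dimensions, moduli of continuity and continuous nominal models. At an equilibrium the exponent is sharp up to a constant factor, and an exact lifting always exists when dimension and look-ahead may both be infinite.

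## I. Introduction

LMPC [3] uses completed executions of a task as the terminal constraint of a predictive controller. A stored state is safe because its stored continuation is available. For a nonlinear system this terminal set is discrete, so the controller solves a mixed-integer program. For a linear system with convex constraints the set can be replaced by its convex hull, because a mixture of continuations is again a continuation.

Nair, Rosolia and Borrelli [2] carried this argument over to difference flat systems by mixing windows of flat outputs. Nair and Borrelli [1] then treated a flat nominal model with unmodelled dynamics, which they absorb in a tube. Flatness is restrictive, so two questions arise. Could a richer lifting, such as an autoencoder or a kernel embedding, give the same construction without flatness? If not, could a sufficiently flexible lifting and nominal model at least make the unmodelled term arbitrarily small?

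The closest earlier results concern narrower transformations. Kolar, Diwold and Schöberl [4], [5] decide whether a smooth forward flat output exists, under constant rank conditions. Baratchart and Pomet [6] show, in continuous time, that linearization by a homeomorphism of states and inputs is almost as restrictive as smooth linearization. Shang, Haseli, Cortés and Zheng [8] characterize exact Koopman embeddings, in which the state is lifted and the input is unchanged. Our liftings may transform inputs and read future values. They need not be differentiable, their decoders need not be injective, and they may be inexact.

For an analytic system near a regular orbit with controllable linearization (Assumptions 1 and 2), our contributions are the following.

1. If the system is not flat, every lifting with finite look-ahead that decodes into a fixed small neighbourhood of the orbit has an error bounded away from zero. Among the design choices, the bound depends only on the look-ahead and on the radius of the data.
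2. An exact lifting with finite look-ahead, or with finite dimension, exists if and only if the system has an analytic flat output. At a linearly controllable equilibrium that is not regular, such a lifting still forces flatness along generic nearby orbits of period $n+1$, where $n$ is the state dimension.
3. At an equilibrium, the lower bound is attained up to a constant factor in the exponent, and the two finiteness conditions cannot both be dropped.

All results are local, and the encoder does not read the past. Continuous averaging operations are known to constrain topological spaces [9] and shift spaces [10]. We share that viewpoint but use no result from those works.

Section II states the problem. Section III isolates the part of a system that cannot be mixed, and Section IV proves the main theorems. Section V treats the kinematic bicycle.

## II. Problem Formulation

### A. System Model

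Consider
$$x_{t+1}=f(x_t,u_t),\qquad w_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$
with $f$ real analytic. Fix a trajectory $\bar w$ of period $T\ge1$. The case $T=1$ is an equilibrium. In deviations from $\bar w$ the system reads $x_{t+1}=f_t(w_t)$, with $f_t(0)=0$.

All models, coordinate maps, encoders and decoders are $T$-periodic in $t$, which includes time-invariant ones. We write $|\cdot|$ for the Euclidean norm. The letter $K\ge1$ denotes constants that depend only on $f$ and $\bar w$ and may change from line to line.

**Assumption 1.** There is $N$ such that, for every $t$, the linearization along $\bar w$ can be steered from $0$ at time $t$ to any state at time $t+N$.

In particular, every $f_t$ is a submersion at $0$.

**Definition 1.** The system is *(forward) flat along $\bar w$* if there are an integer $R$ and analytic germs $h_t,\mathcal F_t$, vanishing at $0$, such that
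$$y_t=h_t(w_t),\qquad w_t=\mathcal F_t(y_t,\dots,y_{t+R})$$
are mutually inverse correspondences between small trajectories $w$ and arbitrary small sequences $y$. For $T>1$ the dimension of $y_t$ may depend on $t$.

### B. Convex Liftings and Uncertainty Description

Fix $r>0$ and $\varepsilon\ge0$. A *nominal model* is a continuous family $\tilde f_t$ with $|\tilde f_t-f_t|\le\varepsilon$ on the ball of radius $r$. Let $\mathcal B_r$ be the set of its trajectories $(w_t)_{t\in\mathbb Z}$ with $|w_t|\le r$ for all $t$. This set is compact in the product topology.

**Definition 2.** A *convex lifting of radius $r$ and error $\varepsilon$* consists of:

- a nominal model and a Hausdorff real topological vector space $Z$;
- encoders $\psi_t:\mathcal B_r\to Z$, where $\psi_t(w)$ is a continuous function of the tail $(w_t,w_{t+1},\dots)$;
- continuous decoders $F_t$ from $\operatorname{conv}\psi_t(\mathcal B_r)$ to the domain of $f_t$.

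These must satisfy
$$|F_t(\psi_t(w))-w_t|\le\varepsilon\qquad\text{for all }w\in\mathcal B_r. \tag{2}$$
Moreover, for every finite convex combination of trajectories $w^i\in\mathcal B_r$, the decoded sequence $\hat w_t=F_t\big(\sum_i\lambda_i\psi_t(w^i)\big)$ must satisfy
$$|\hat x_{t+1}-f_t(\hat w_t)|\le\varepsilon\qquad\text{for all }t. \tag{3}$$

The lifting is *exact* if $\varepsilon=0$. Its *dimension* is $\dim Z$. It has *look-ahead $R$* if $\psi_t$ depends only on $w_t,\dots,w_{t+R}$.

Condition (3) says that advancing every stored sample by one step, with unchanged weights, produces a transition of the plant up to $\varepsilon$. This is the step behind the invariance and Lyapunov arguments in [1, Propositions 4 and 5]. We do not ask that constraints be preserved. Doing so could only make liftings harder to find.

**Example 1.** The design of [1] takes a flat nominal model, $\psi_t=(y_t,\dots,y_{t+R})$, and a continuous reconstruction map. Here $\varepsilon$ is a bound on the unmodelled dynamics over the ball and the decoded region.

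**Example 2.** Suppose continuous features $z=\psi^x(x)$ and $v=\psi^u(x,u)$ obey a linear model. Suppose also that a continuous decoder recovers $(x,u)$ and sends transitions of that model to transitions of (1). This is an exact lifting with look-ahead $0$.

### C. Approach Overview

1. We repeatedly identify states that have the same predecessors. What remains is the *core*. If the core is a point, the system is flat.
2. A core state is determined by a small piece of its predecessor set. Hence a deformation of trajectories that reads only tails, and moves the core only slightly, is determined on the core by its action at any earlier time.
3. Mixing with a second trajectory is such a deformation when the weight is small. Either finiteness condition lets us change that trajectory now without changing its features at an earlier time. So mixing cannot move the core.

## III. The Core of a System

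### A. Construction of the Core

The following procedure recasts the decomposition of [4], [5] in terms of predecessors. It starts from $\pi_t=\mathrm{id}$ and updates germs of analytic submersions $\pi_t:(\mathbb R^n,0)\to(\mathbb R^{n_t},0)$.

- **Step 1.** Require $w\mapsto(\pi_t(x),\pi_{t+1}(f_t(w)))$ to have constant rank near $0$. Its image is a manifold germ $\Gamma_t$ of pairs $(z,z^+)$, on which $z^+$ is a submersion. After splitting the coordinates as $z=(a,b)$, we can write
$$\Gamma_t=\{b=g_t(a,z^+)\}. \tag{4}$$
- **Step 2.** Consider the components of all the functions $z^+\mapsto\partial_a^\beta g_t(0,z^+)$. Require the span of their differentials to have constant dimension near $0$. Collect components whose differentials form a basis, and subtract their values at $0$, to obtain a submersion $\varphi_{t+1}$. By analyticity,
$$g_t(a,z^+)=\tilde g_t(a,\varphi_{t+1}(z^+)). \tag{5}$$
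- **Step 3.** If every $\varphi_t$ is a local diffeomorphism, stop. Otherwise replace each $\pi_t$ by $\varphi_t\circ\pi_t$ and return to Step 1.

Each repetition lowers $n_1+\dots+n_T$, so the procedure terminates.

**Assumption 2.** The orbit $\bar w$ is *regular*: the rank requirements hold at every stage.

The final family $\pi_t$ is the *core*. It is *trivial* if every $n_t$ is zero. In the rest of the main text, $\pi_t$ and $g_t$ refer to the core, and $a_t(w)$ denotes the $a$-coordinate of $\pi_t(x)$.

**Proposition 1.** Under Assumptions 1 and 2:

1. If the core is trivial, the system is flat along $\bar w$. For $T=1$ one can take $R\le n$.
2. The map $w\mapsto(f_t(w),a_t(w))$ is a submersion at $0$.
3. There is $q\ge1$ such that, for all sufficiently small $a^\circ,\zeta',\zeta''$ and $\rho>0$,
$$|\zeta'-\zeta''|\le K\rho^{-q}\max_{|a-a^\circ|\le\rho}|g_t(a,\zeta')-g_t(a,\zeta'')|. \tag{6}$$

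*Proof.* See the appendix. ∎

**Proposition 2.** Near an equilibrium with controllable linearization, the trajectories of period $n+1$ form a manifold on which every evaluation $w\mapsto w_t$ is a submersion. Assumptions 1 and 2 hold on an open dense subset of this manifold.

*Proof.* See the appendix. ∎

**Example 3.** For $x_1^+=x_2+x_1u$, $x_2^+=u$, the linearization at the origin is controllable. The predecessors of $x^+$ form the line $x_2=x_1^+-x_2^+x_1$. Its intercept and slope determine $x^+$, so the core is the whole state.

We now fix a small $r_0>0$ such that the germs above are defined and Lipschitz wherever they are evaluated for $|w|\le r_0$.

### B. A Tube of Nominal Trajectories

We need a family of trajectories whose pasts can be modified within the family.

**Proposition 3.** Under Assumptions 1 and 2, there are $c\in(0,1)$ and $N_1\in\mathbb N$ with the following property. For every sufficiently small $r$ and every nominal model with $\varepsilon\le r^2$, there is a closed set $\mathcal W\subset\mathcal B_r$, invariant under shifts by $\pm T$, such that:

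1. Given $w\in\mathcal W$ and $t$, let $\mathcal P$ be the set of time-$t$ entries of the trajectories in $\mathcal W$ that agree with $w$ after time $t$. There is $a^\circ$ with $|a^\circ|\le Kr$ such that, for every continuous $\chi$ on $\mathcal P$ with $|\chi-a_t|\le cr$,
$$\chi(\mathcal P)\supset\{a:|a-a^\circ|\le cr\}.$$
2. Given $w^1,w^2\in\mathcal W$ and $\tau$, there are $w',w''\in\mathcal W$ that agree with $w^1,w^2$ respectively from time $\tau$ on, and agree with each other before time $\tau-N_1$.
3. Given $t$ and $|x|\le cr$, some $w\in\mathcal W$ has $x_t=x$. If $\varepsilon=0$, it can be chosen in the set $\mathcal W_0\subset\mathcal W$ of trajectories that vanish at all large times.

*Proof.* See the appendix. ∎

### C. Propagation along the Core

Let $\mathcal W_*$ be $\mathcal W$ or $\mathcal W_0$. Call a map $w\mapsto\hat w$ on $\mathcal W_*$ *admissible* if each $\hat w_t$ is a continuous function of the tail of $w$ from time $t$, the sequence $\hat w$ satisfies (3), and
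$$|\hat w_t|\le r_0,\qquad|\pi_t(\hat x_t)-\pi_t(x_t)|\le cr .$$
Admissible maps need not be periodic in time.

**Lemma 1.** In the setting of Proposition 3, let $w\mapsto\hat w'$ and $w\mapsto\hat w''$ be admissible, and set
$$e_t=\sup_{w\in\mathcal W_*}|\pi_t(\hat x'_t)-\pi_t(\hat x''_t)|.$$
Then $e_{t+1}\le Kr^{-q}(e_t+\varepsilon)$.

*Proof.* Fix $w\in\mathcal W_*$, and let $\zeta',\zeta''$ be the core states of its two images at time $t+1$. Replace $w_t$ by $\omega\in\mathcal P$ and extend backwards within $\mathcal W_*$. The tail from time $t+1$ is unchanged, so $\zeta'$ and $\zeta''$ do not depend on $\omega$.

Let $(a'(\omega),b'(\omega))$ and $(a''(\omega),b''(\omega))$ be the core states of the two images at time $t$. By (3) and (4),
$$|b'-g_t(a',\zeta')|\le K\varepsilon,\qquad|b''-g_t(a'',\zeta'')|\le K\varepsilon .$$
The two states differ by at most $e_t$. Therefore
$$|g_t(a'(\omega),\zeta')-g_t(a'(\omega),\zeta'')|\le K(e_t+\varepsilon)\qquad\text{for all }\omega\in\mathcal P .$$
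The map $a'$ is continuous and within $cr$ of $a_t$. By Proposition 3(1), its image contains a ball of radius $cr$. Since $|\zeta'|,|\zeta''|\le Kr$, we may apply (6) with $\rho=cr$. Taking the supremum over $w$ gives the claim. ∎

## IV. Properties of Convex Liftings

We begin with the quantitative result. By Proposition 1(1), its hypothesis on the core holds whenever the system is not flat along $\bar w$.

**Theorem 1. [Robust Obstruction]** Let Assumptions 1 and 2 hold, and let the core be nontrivial. There are $C,r_1>0$, depending only on $f$ and $\bar w$, with the following property. Every convex lifting of radius $r\le r_1$ and look-ahead $R<\infty$, whose mixtures of two trajectories decode into $|\hat w_t|\le r_0$, has error
$$\varepsilon\ge r^{C(R+1)} .$$
The condition $|\hat w_t|\le r_0$ can be omitted if the core is $\pi_t=\mathrm{id}$ and every $\partial_uf_t(0)$ has rank $m$.

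*Proof.* We may assume $\varepsilon\le r^2$. For $w,w'\in\mathcal W$ and $\lambda\in[0,1]$, put
$$\hat w_t(\lambda,w,w')=F_t\big((1-\lambda)\psi_t(w)+\lambda\psi_t(w')\big),$$
$$D(\lambda)=\max_{t,w,w'}|\pi_t(\hat x_t(\lambda,w,w'))-\pi_t(x_t)| .$$
The function $D$ is continuous, by compactness and periodicity. We claim that
$$D(\lambda)\le cr\ \Longrightarrow\ D(\lambda)\le\Lambda\varepsilon,\qquad\Lambda=(Kr^{-q})^{N_1+R+2}. \tag{7}$$

Suppose $D(\lambda)\le cr$, and fix $\tau$ and $w^1,w^2\in\mathcal W$. Take $w',w''$ from Proposition 3(2). The maps $w\mapsto\hat w(\lambda,w,w')$ and $w\mapsto\hat w(\lambda,w,w'')$ are admissible. They coincide at time $s=\tau-N_1-R-1$, because $w'$ and $w''$ agree on the window that $\psi_s$ reads. Thus $e_s=0$, and Lemma 1 gives
$$e_\tau\le(Kr^{-q})^{N_1+R+1}\varepsilon .$$

Now evaluate both maps at $w=w^2$ and time $\tau$. The first gives $\hat w_\tau(\lambda,w^2,w^1)$. The second gives $F_\tau(\psi_\tau(w^2))$, which is within $\varepsilon$ of $w^2_\tau$ by (2). Hence
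$$|\pi_\tau(\hat x_\tau(\lambda,w^2,w^1))-\pi_\tau(x^2_\tau)|\le e_\tau+K\varepsilon ,$$
which proves (7).

Suppose next that $\Lambda\varepsilon<cr$. The set $\{\lambda:D(\lambda)\le cr\}$ is closed, contains $0$ by (2), and is open by (7). It is therefore all of $[0,1]$, and $D(1)\le\Lambda\varepsilon$.

At $\lambda=1$, however, the decoded sequence is within $\varepsilon$ of $w'$. Choose $t$ with $n_t>0$. Proposition 3(3) provides $w,w'\in\mathcal W$ with $x_t=0$ and $|\pi_t(x'_t)|\ge r/K$. So $D(1)\ge r/K-K\varepsilon$.

Whether or not $\Lambda\varepsilon<cr$, we conclude that $\varepsilon\ge r/(K\Lambda)$. For small $r$ this is at least $r^{C(R+1)}$, with $C$ independent of $R$.

For the last assertion, $w\mapsto(x,f_t(w))$ is an immersion. We may therefore assume $|w|\le K(|x|+|f_t(w)|)$ for $|w|\le r_0$. Run the same argument on the set of $\lambda$ for which both $D(\lambda)\le cr$ and $\max_{t,w,w'}|\hat w_t|\le r_0$. There $|\hat x_t|\le2r$ for all $t$, so (3) gives $|\hat w_t|\le Kr<r_0$. The set is again open and closed. ∎

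**Remark 1.** In the setting of Example 1, and under the hypotheses of Theorem 1, the unmodelled dynamics have magnitude at least $r^{C(R+1)}$ somewhere. This holds for every continuous flat nominal model with that look-ahead, however much data is used to fit it.

LMPC stores whole trajectories, so one might instead compress the entire tail into finitely many features. The next theorem shows that this does not give exact liftings either.

**Theorem 2. [Necessity of Flatness]** Under Assumptions 1 and 2, the following are equivalent.

(a) The core is trivial.

(b) The system is flat along $\bar w$.

(c) For some $r>0$ there is an exact convex lifting with finite look-ahead, of any dimension.

(d) For some $r>0$ there is an exact convex lifting of finite dimension, with any look-ahead.

*Proof.* Proposition 1(1) gives (a)⇒(b). If (b) holds, then $\psi_t=(y_t,\dots,y_{t+R})$ and $F_t=\mathcal F_t$ satisfy both (c) and (d) for small $r$.

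An exact lifting restricts to any smaller radius, and $F_t(\psi_t(0))=0$. By continuity and compactness, mixtures of two trajectories decode into $|\hat w_t|\le r_0$ once $r$ is small. Theorem 1 then gives (c)⇒(a).

Now assume (d), with $Z=\mathbb R^p$. For small $r$, all mixtures decode into $|\hat w_t|\le r_0$, because the convex hulls shrink to points. Let $\mathcal C$ be the convex hull of the sequences $(\psi_t(w))_{t\in\mathbb Z}$ with $w\in\mathcal W_0$, and let $\mathcal L$ be the linear span of $\mathcal C-\mathcal C$. Write $\mathcal C_t$ and $\mathcal L_t$ for their sets of time-$t$ entries.

*Distant features vary independently.* We claim that
$$\{(\Delta_s,\Delta_\tau):\Delta\in\mathcal L\}=\mathcal L_s\times\mathcal L_\tau\qquad\text{when }\tau-s\text{ is large}. \tag{8}$$
The argument is the module description of linear controllability [11]. The space $\mathcal L$ is invariant under the shift $S$ by $T$ steps and its inverse, and each of its elements vanishes at all large times.

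Let $\mathcal M$ be the space of linear functionals on $\mathcal L$ that can be written using finitely many entries. It is a finitely generated module over the principal ideal domain $\mathbb R[S,S^{-1}]$. Suppose a nonzero polynomial annihilates $\alpha\in\mathcal M$. For each $\Delta\in\mathcal L$, the sequence $j\mapsto\alpha(S^j\Delta)$ then satisfies a nontrivial recurrence with constant coefficients and vanishes for large $j$. It is therefore zero. So $\mathcal M$ is torsion free, and hence free.

The shifts of a module basis form a real basis of $\mathcal M$. A functional of entry $t$ involves only shifts $S^j$ with $|j-t/T|$ bounded. Thus, for large $\tau-s$, no nonzero element of $\mathcal M$ is both a functional of entry $s$ and a functional of entry $\tau$. This is (8).

*Mixing does not move the core.* For $w\in\mathcal W_0$ and $\xi\in\mathcal C_t$, let $G_t(\lambda,w,\xi)$ be the core state of $F_t((1-\lambda)\psi_t(w)+\lambda\xi)$. Put
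$$D(\lambda)=\sup_{t,w,\xi}|G_t(\lambda,w,\xi)-\pi_t(x_t)| .$$
The sets $\operatorname{conv}\psi_t(\mathcal B_r)$ are compact, so the decoders are uniformly continuous and $D$ is continuous. Also $D(0)=0$.

Suppose $D(\lambda)\le cr$. Mixing with any fixed $\nu\in\mathcal C$ is then an admissible map on $\mathcal W_0$. Fix $\tau$ and choose $s<\tau$ as in (8). Lemma 1, with $\varepsilon=0$, shows that for $\nu,\nu'\in\mathcal C$,
$$\nu_s=\nu'_s\ \Longrightarrow\ G_\tau(\lambda,w,\nu_\tau)=G_\tau(\lambda,w,\nu'_\tau). \tag{9}$$

Every relative interior point of $\mathcal C_\tau$ is the projection of a relative interior point of the convex set $\{(\nu_s,\nu_\tau):\nu\in\mathcal C\}$. By (8), all nearby points of $\mathcal C_\tau$ occur with the same $\nu_s$. By (9), $G_\tau(\lambda,w,\cdot)$ is locally constant on the relative interior. By convexity and continuity, it is constant on $\mathcal C_\tau$. Its value at $\xi=\psi_\tau(w)$ is $\pi_\tau(x_\tau)$, so $D(\lambda)=0$.

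Thus $D$ takes no value in $(0,cr]$, and so $D(1)=0$. Taking $\xi=\psi_t(w')$ shows that all trajectories in $\mathcal W_0$ have the same core state at each time. By Proposition 3(3), the core is trivial. ∎

In particular, under Assumptions 1 and 2, a flat output with merely continuous maps $h_t,\mathcal F_t$ implies the existence of an analytic one. Without regularity we obtain a generic conclusion.

**Corollary 1.** Suppose (1) has an equilibrium with controllable linearization, and an exact convex lifting there with finite dimension or finite look-ahead. Then every $(x,u)$ in an open dense subset of a neighbourhood of the equilibrium lies on a trajectory of period $n+1$ along which the system is flat.

*Proof.* The lifting restricts to a tube around each sufficiently small periodic trajectory. Apply Theorem 2 to the trajectories given by Proposition 2, and use that evaluation is an open map. ∎

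The last theorem shows how close the preceding two are to optimal. Its construction is in the spirit of the Grobman–Hartman theorem on trajectory spaces in [7].

**Theorem 3. [Sharpness]** At an equilibrium with controllable linearization, the following hold for all small $r$, with $\tilde f=f$.

1. There is an exact convex lifting if dimension and look-ahead may both be infinite.
2. For every $R\ge0$ there is a convex lifting with look-ahead $R$, dimension $m(R+1)$, decoded values $|\hat w_t|\le Kr$, and error at most $r^{(R+1)/(2n)}$.

*Proof.* Write $f(w)=Ax+Bu+f_2(w)$ with $f_2(w)=O(|w|^2)$, and let $\sigma$ be the forward shift. Put $(A,B)$ in Brunovský form [14]. Let $y=Hw\in\mathbb R^m$ collect the first state of each chain and the redundant inputs. Solving along the chains shows that the linear operator
$$w\mapsto(d,y)=(\sigma x-Ax-Bu,\ Hw)$$
is bijective on sequences. Its inverse is $w=M_1(\sigma)d+M_2(\sigma)y$, where $M_1,M_2$ are polynomial matrices of degree at most $n$. Hence $w$ is a trajectory with output $y$ exactly when
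$$w=M_1(\sigma)f_2(w)+M_2(\sigma)y. \tag{10}$$

For $\sup_t|y_t|\le\|H\|r$, the right side of (10) maps a ball of radius $Kr$ in $\ell^\infty$ into itself, with Lipschitz constant $O(r)$. Let $w^*(y)$ be its fixed point, and $w^{(j)}(y)$ its $j$-th iterate starting from zero. Then $w^{(j)}_t$ is a continuous function of $y_t,\dots,y_{t+jn}$, and
$$\sup_t|w^{(j)}_t-w^*_t|\le(Kr)^{j+1}.$$
As a uniform limit, $w^*_t$ is a continuous function of $(y_t,y_{t+1},\dots)$ in the product topology. By uniqueness, $w^*(Hw)=w$ for $w\in\mathcal B_r$.

For part 1, encode by $(y_t,y_{t+1},\dots)$ and decode by $w^*_t$. For part 2, encode by $(y_t,\dots,y_{t+R})$ and decode by $w^{(j)}_t$ with $j=\lfloor R/n\rfloor$. Both (2) and (3) hold with error $(Kr)^{j+1}$. This is at most $r^{(R+1)/(2n)}$ when $r\le K^{-2}$. ∎

**Remark 2.** Consider a regular, linearly controllable equilibrium and a fixed small $r$. If the system is flat, look-ahead $n$ gives zero error. Otherwise, for liftings that decode into the $r_0$-ball, the look-ahead needed for error $\varepsilon$ is of order $\log(1/\varepsilon)/\log(1/r)$ as $\varepsilon\to0$.

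## V. Example: Kinematic Bicycle

Let the state be $(X,Y,\theta)$. Let the inputs be the signed distance $\ell$ travelled in one sample and the curvature $\kappa$ set by the steering angle. We use the period-four manoeuvre with $Y=\theta=\kappa=0$ and $\ell_t=\ell_0,\ell_0,-\ell_0,-\ell_0$, where $\ell_0>0$. It needs reverse gear, which the numerical example of [1] excludes, so our conclusions concern the vehicle model and not that constrained task.

### A. Euler Discretization

The model is $X^+=X+\ell\cos\theta$, $Y^+=Y+\ell\sin\theta$, $\theta^+=\theta+\ell\kappa$. With $a=(X,\theta)$, relation (4) is
$$Y=Y^+-(X^+-X)\tan\theta .$$
Step 2 retains only $(X^+,Y^+)$. At the next stage, consecutive positions are unconstrained near the manoeuvre. The core is therefore trivial, in agreement with the flatness of the Euler model used in [1].

### B. Exact Discretization

With inputs held constant over each sample, the vehicle follows a circular arc:
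$$\theta^+=\theta+\ell\kappa,\qquad\begin{bmatrix}X^+-X\\Y^+-Y\end{bmatrix}=\ell\,\frac{\sin(\ell\kappa/2)}{\ell\kappa/2}\begin{bmatrix}\cos(\theta+\ell\kappa/2)\\\sin(\theta+\ell\kappa/2)\end{bmatrix}.$$
The input Jacobian has rank two along the manoeuvre. In the linearization, $\ell$ controls $X$. Steering in two consecutive forward samples moves $(Y,\theta)$ in the independent directions $(3\ell_0/2,1)$ and $(\ell_0/2,1)$. The state Jacobians are invertible, so Assumption 1 holds.

Relation (4) becomes
$$Y=g(X,\theta;X^+,Y^+,\theta^+)=Y^+-(X^+-X)\tan\frac{\theta+\theta^+}{2}.$$
Here $\partial_Xg$ determines $\theta^+$, then $\partial_\theta g$ determines $X^+$, and $g$ determines $Y^+$. Their differentials are independent. So Assumption 2 holds, the core is the whole state, and $q=1$.

This model is known not to be forward flat [5], [13]. Theorem 2 says more: near the manoeuvre it has no exact convex lifting of finite dimension or finite look-ahead. Theorem 1 applies without any restriction on the decoded values.

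## VI. Conclusion

Near regular, linearly controllable orbits of analytic systems, forward flatness is exactly the condition under which finite features of trajectory tails can be mixed with fixed weights. Without flatness, a local lifting with finite look-ahead has an error floor that no choice of features or nominal model removes.

We have not treated encoders that also read the past. Flat outputs with backward shifts exist for some systems that are not forward flat [12], so that case needs a different criterion. We also leave open an error bound in terms of dimension alone, and an exact criterion at nonregular equilibria.

## VII. Appendix

### A. Proof of Proposition 1

In parts 1 and 2, unprimed objects belong to one stage of the procedure and primed objects to the next.

1\) At the first stage, the constant rank theorem gives a function $y^0_t(w)$ such that $w\mapsto(x,f_t(w),y^0_t(w))$ is a local diffeomorphism onto the product of $\Gamma_t$ and a Euclidean space. So small trajectories correspond bijectively to pairs consisting of a free sequence $y^0$ and a $\Gamma$-path, meaning a sequence with consecutive entries in $\Gamma_t$.

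At a general stage, let $\tilde\Gamma_t=\{(z,\zeta):b=\tilde g_t(a,\zeta)\}$. The map $w\mapsto(\pi_t(x),\pi'_{t+1}(f_t(w)))$ is a submersion onto $\tilde\Gamma_t$. By Step 1 of the next stage, $(z,\zeta)\mapsto(\varphi_t(z),\zeta)$ therefore has constant rank on $\tilde\Gamma_t$, with image $\Gamma'_t$. Complete it by a function $y_t(z,\zeta)$ to a local diffeomorphism onto the product of $\Gamma'_t$ and a Euclidean space.

Given a small $\Gamma'$-path $z'$ and a small sequence $y$, inversion yields a unique $z_t$ as an analytic function of $(z'_t,z'_{t+1},y_t)$. It satisfies $\varphi_t(z_t)=z'_t$ and $(z_t,z'_{t+1})\in\tilde\Gamma_t$. By (5), $z$ is a $\Gamma$-path. Conversely, every small $\Gamma$-path arises in this way. Moreover, $y_t$ is a function of $w_t$.

If the core is trivial after $k$ replacements, only the free sequences remain. Together they form a flat output with $R=k$. For $T=1$ we have $k\le n$.

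2\) We show by induction that, whenever $(\delta z,0)\in T_0\Gamma_t$, there is $\delta w\in\ker Df_t(0)$ with $D\pi_t\,\delta x=\delta z$. This is immediate at the first stage.

Let $(\delta z',0)\in T_0\Gamma'_t$. It is the image under $D\varphi_t\times D\varphi_{t+1}$ of some $(\delta z,\delta z^+)\in T_0\Gamma_t$. Since $D\varphi_{t+1}\delta z^+=0$, equation (5) gives $(\delta z,0)\in T_0\Gamma_t$. The induction hypothesis supplies $\delta w$.

By (4), the $a$-component of such a $\delta z$ is arbitrary. So $Da_t$ is surjective on $\ker Df_t(0)$. As $Df_t(0)$ is surjective, the claim follows.

3\) By the stopping rule, there is $q\ge1$ such that $\zeta\mapsto(\partial_a^\beta g_t(0,\zeta))_{|\beta|\le q}$ is an immersion at $0$ for every $t$. Put $G=g_t(\cdot,\zeta')-g_t(\cdot,\zeta'')$. For small $a^\circ,\zeta',\zeta''$, the $q$-jet of $G$ at $a^\circ$ has norm at least $|\zeta'-\zeta''|/K$. Its derivatives of order $q+1$ are at most $K|\zeta'-\zeta''|$. Taylor's formula and the equivalence of norms on polynomials of degree at most $q$ give
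$$\max_{|a-a^\circ|\le\rho}|G(a)|\ge(\rho^q/K-K\rho^{q+1})\,|\zeta'-\zeta''| .$$
For small $\rho$ this is (6). ∎

### B. Proof of Proposition 2

With indices modulo $n+1$, consider the map
$$(w_0,\dots,w_n)\mapsto\big(w_0,\ (x_{t+1}-f(w_t))_t\big).$$
It is a submersion at the equilibrium, because in the linearization the inputs $u_1,\dots,u_n$ can close the loop for any $w_0$ and any residuals. This and cyclic symmetry prove the first assertion. Assumption 1 holds near the equilibrium by continuity.

Rank requirements that hold at one periodic trajectory also hold at nearby ones, with the same maps up to additive constants. Here we use that, by analyticity, the span in Step 2 does not depend on the value of $a$ at which the derivatives are taken. The stopping rule is also an open condition.

The next requirement always concerns a bounded, integer-valued, lower semicontinuous function of $w_t$ or of $\pi_{t+1}(x_{t+1})$. Such a function is locally constant on an open dense set. Evaluations and submersions are open maps, so an arbitrarily small change of the periodic trajectory meets this requirement for all $t$ and preserves the earlier ones. There are at most $n(n+1)+1$ stages, which proves density. ∎

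### C. Proof of Proposition 3

*The tube.* Define
$$V_t(x)=|x|+\inf\sum_{j<t}2^{t-j}|w_j| ,$$
where the infimum is over finitely supported pasts of the linearized system that arrive at $x$ at time $t$. By Assumption 1, $V_t$ is a periodic family of norms. Put $\|w\|_t=\max\{|w|,V_t(x)\}$. Let $\mathcal W$ be the set of nominal trajectories with $\|w_t\|_t\le r$ for all $t$.

Every $x^+$ has a linearized past whose weighted sum is at most $V_{t+1}(x^+)$. Its last entry $\omega^\circ$ satisfies
$$Df_t(0)\,\omega^\circ=x^+,\qquad\|\omega^\circ\|_t\le\tfrac12V_{t+1}(x^+). \tag{11}$$

*Steering.* There is $\eta\in(0,1)$ such that any two states of norm at most $\eta r$, at times $N$ apart, are joined by a nominal trajectory with $\|w_j\|_j\le r$.

To see this, restrict the input sequence $v$ to an $n$-dimensional subspace on which the endpoint map $E$ of the true system is a local diffeomorphism. For $|v|\le K\eta r$ and small $\eta$, the true trajectory has $\|w_j\|_j\le r/2$. Since $f$ is Lipschitz, the nominal trajectory differs from it by at most $K\varepsilon\le Kr^2$. Let $\tilde E$ be the nominal endpoint map. For a target $x'$, the continuous map
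$$v\mapsto E^{-1}\big(x'-(\tilde E-E)(v)\big)$$
sends this ball of inputs into itself. Brouwer's theorem gives $v$ with $\tilde E(v)=x'$.

*Predecessors.* By Proposition 1(2), we can complete $(f_t,a_t)$ to a local diffeomorphism $\Theta=(f_t,a_t,\vartheta)$. Let $\eta r\le s\le r$ and $V_{t+1}(x^+)\le s$. Take $\omega^\circ$ from (11) and put $a^\circ=a_t(\omega^\circ)$. For a small constant $\gamma$, the closed ball $\mathcal D$ of radius $\gamma s$ about $\omega^\circ$ lies in $\{\|\cdot\|_t\le3s/4\}$.

Let $|\alpha-a^\circ|\le cs$, and let $J$ be continuous on $\mathcal D$ with $|J|\le cs$. Consider
$$\omega\mapsto\Theta^{-1}\big(x^+-(\tilde f_t-f_t)(\omega),\ \alpha-J(\omega),\ \vartheta(\omega^\circ)\big).$$
The argument of $\Theta^{-1}$ differs from $\Theta(\omega^\circ)$ by at most $2cs+Kr^2$. For small $c$, and then small $r$, the map sends $\mathcal D$ into itself. A fixed point satisfies
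$$\tilde f_t(\omega)=x^+,\qquad a_t(\omega)+J(\omega)=\alpha,\qquad\|\omega\|_t\le3s/4. \tag{12}$$
In particular, every state with $V_t(x)\le r$ has an infinite nominal past within the bounds defining $\mathcal W$.

*Part 1.* By the preceding sentence, $\mathcal P$ is the compact set $\{\omega:\|\omega\|_t\le r,\ \tilde f_t(\omega)=x_{t+1}\}$. By Tietze's theorem, followed by radial retraction, $\chi-a_t$ extends to a continuous $J$ with $|J|\le cr$. Then (12) with $s=r$ gives $\omega\in\mathcal P$ with $\chi(\omega)=\alpha$.

*Part 2.* Let $k$ be the least integer with $(3/4)^k\le\eta$. Using (12) with $J=0$, extend each of the two tails backwards by $k$ steps, to a state of norm at most $\eta r$. Reach each of these states from $0$ in $N$ steps. Then attach the same infinite past to both. This proves the claim with $N_1=k+N$.

*Part 3.* Decrease $c$ so that $c\le\eta$ and $|x|\le cr$ implies $V_t(x)\le r$. Extend $x$ backwards using (12), and forwards by steering to $0$ every $N$ steps. If $\varepsilon=0$, the trajectory can remain at $0$ after its first arrival. ∎
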